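# A spectral gap free of the sample size for reversible jump and continuous time samplers of strongly identifiable mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** We bound the relaxation times of variable dimension samplers for mixtures as the sample size $n$ grows. The data come from a fixed finite mixture, the component family is smooth and strongly identifiable on a compact parameter set, and the number of components has a Poisson prior. Poisson mixtures and multivariate normal mixtures with known covariance are covered; normal mixtures with unknown means and variances are not. With births, deaths and suitably scaled componentwise random walks, the relaxation time is $n$ up to logarithmic factors when there are at least two true components. Mean-preserving split-and-combine moves reduce it to at most $n^{1/2}$, again up to logarithms. One further move, which rescales the distance between two components, makes it bounded uniformly in $n$. These bounds concern the whole posterior and hold in both discrete and continuous time. Started from the prior, the discrete time version of the last sampler converges in total variation in $O(\log^8 n)$ iterations.

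*AMS classification.* Primary 65C05. Secondary 60J05, 60J22, 62F15.

*Keywords:* Birth-and-death process, MCMC algorithms, mixing time, mixture distribution, spectral gap, split-and-combine move

## 1. Introduction

Mixtures with an unknown number of components are the standard test case for variable dimension Markov chain Monte Carlo (MCMC). Richardson and Green (1997) treated them by the reversible jump method (RJMCMC) of Green (1995), and Stephens (2000) by a birth-and-death process. Cappé, Robert and Rydén (2003) placed both within a common framework of continuous time samplers (CTMCMC). On the Galaxy data they saw little gain either from continuous time or from split-and-combine moves.

Behind their comparison lie two questions. How fast do such samplers converge, and which moves are responsible? The answers are not obvious. For a fixed number of components the likelihood can have bad local maxima even with infinite data (Jin *et al.*, 2016). Every model with too many components is singular, and dimension-changing proposals are rarely accepted in large samples.

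We address both questions for data from a fixed finite mixture, under the prior of Section 2.1 and the smoothness and identifiability assumptions of Section 3.2. The main result is that a simple sampler has a spectral gap bounded away from zero uniformly in $n$. Its proposals use the data only through $n$, and no tempering, preliminary estimate or restriction of the state space is involved. Started from the prior, its reversible jump version produces an approximate posterior draw at a cost of $n$ times a power of $\log n$.

We also find, up to logarithms, the relaxation time of the sampler that has only births, deaths and componentwise random walks. It is $n$ as soon as there are two true components, in discrete and continuous time alike. Mean-preserving split-and-combine moves then gain a factor of at least $n^{1/2}$, up to logarithms.

Earlier guarantees are of a different kind. Qin (2023) proves geometric ergodicity for reversible jump samplers with finitely many models, including a normal mixture, and notes that sharp rates are open for most practical algorithms. Mou *et al.* (2019) obtain polynomial mixing for a power posterior with two symmetric normal components. Kumar *et al.* (2026) sample normal mixture posteriors in polynomial time when the number of components is known, by first localising around a consistent estimate. They control the dependence on the dimension, which we do not. Ascolani *et al.* (2025) derive scaling limits for samplers of the allocations. Some assumption on the data is to be expected, since sampling mixture posteriors can be NP-hard in the worst case (Tosh and Dasgupta, 2019).

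Section 2 defines the samplers, Section 3 states the results and Section 4 discusses their scope. The proofs are in Appendices A–E.

## 2. The model and the samplers

### 2.1. Mixture models

Let $f(y|\phi)$ be a family of densities with respect to a measure written $dy$. The parameter lies in a compact convex set $\Phi\subset\mathbb R^d$ with non-empty interior, and units are chosen so that $\Phi$ has diameter at most 1.

A state $\theta\in\Theta^{(k)}$ consists of $k$ components $(w_i,\phi_i)$ with positive weights summing to one, and $\Theta=\bigcup_{k\ge1}\Theta^{(k)}$. Its mixing measure is $G_\theta=\sum_iw_i\delta_{\phi_i}$. For any probability measure $G$ on $\Phi$, put
$$p_G(y)=\int f(y|\phi)\,G(d\phi),\qquad L(G)=\prod_{m=1}^np_G(y_m),\qquad \ell=\log L,$$
and write $L(\theta)$ for $L(G_\theta)$.

Under the prior $r$, the number $k$ is Poisson with parameter $\lambda$, conditioned to be positive. Given $k$, the weights are uniform on the simplex and, independently, the $\phi_i$ are drawn from a density $g$ that is bounded above and away from zero on $\Phi$. The posterior is $\pi(d\theta)\propto L(\theta)r(d\theta)$. States that differ by a permutation are identified, so all functions $F(\theta)$ below are symmetric.

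### 2.2. Moves that change the dimension

From a state with $k$ components we use four proposals.

(a) *Birth.* Draw $w\sim\mathcal Be(1,k)$ and $\phi\sim g$. Multiply the old weights by $1-w$ and add $(w,\phi)$. The result is written $\theta\cup(w,\phi)$.

(b) *Death.* Remove a uniformly chosen component and renormalise.

(c) *Split.* Replace a uniformly chosen component $(w,\phi)$ by $(uw,\phi')$ and $((1-u)w,\phi'')$, where $\phi'=\phi+(1-u)\xi$ and $\phi''=\phi-u\xi$. Here $u\sim\mathcal U(0,1)$, and $\xi$ has an even density $p$ that is bounded above and away from zero on the unit ball.

(d) *Combine.* Replace a uniformly chosen pair $i,j$ by one component of weight $w_i+w_j$ at the barycentre $\bar\phi=(w_i\phi_i+w_j\phi_j)/(w_i+w_j)$. The result is written $\theta^{ij}$.

Call these kernels $q_B,q_D,q_S,q_C$. Proposals that are impossible or leave $\Theta$ are discarded.

With respect to Lebesgue measure divided by $k!$, the prior has density proportional to $\lambda^k(k-1)!\prod_i g(\phi_i)$. The Jacobians of a birth and a split are $(1-w)^{k-1}$ and $w$. Hence, for $\theta\in\Theta^{(k)}$ and $\theta'\in\Theta^{(k+1)}$,
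$$r(d\theta')\,q_-(\theta',d\theta)=\rho\; r(d\theta)\,q_+(\theta,d\theta'),\tag{1}$$
where $(q_+,q_-)$ is $(q_B,q_D)$ or $(q_S,q_C)$ and, respectively,
$$\rho=\frac{\lambda}{k+1},\qquad \rho=\frac{\lambda k}{k+1}\,\frac{w\,g(\phi')g(\phi'')}{g(\phi)p(\xi)}.\tag{2}$$
The acceptance ratio of a birth or split is $A=\rho L(\theta')/L(\theta)$.

### 2.3. Fixed-$k$ moves

An *update* $\alpha$ is a family of maps $T_z$ together with a *size* $v_\alpha(\theta)$. There are three kinds.

(a) The *shift* of $i$ adds $z\in\mathbb R^d$ to $\phi_i$. Its size is $w_i$ and its Jacobian is 1.

(b) The *reweighting* of $i$ multiplies $w_i$ by $e^z$ and renormalises. Its size is $w_i$ and its Jacobian is $e^z\{1+w_i(e^z-1)\}^{-k}$.

(c) The *dilation* of $i,j$ multiplies $\phi_i-\bar\phi$ and $\phi_j-\bar\phi$ by $e^z$. Its Jacobian is $e^{dz}$ and its size is
$$v_{ij}=\frac{w_iw_j}{w_i+w_j}|\phi_i-\phi_j|^2=\min_x\{w_i|\phi_i-x|^2+w_j|\phi_j-x|^2\}.\tag{3}$$

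Put $\sigma=n^{-1/2}$. The kernel $P_\alpha$ is the average of two Metropolis–Hastings kernels, each proposing $T_z\theta$ with $z$ uniform on $\{|z|\le s\}$. The first uses the *tuned scale* $s=\min(1,\sigma/v_\alpha)$. The second uses a *random scale*, drawn uniformly from the powers of two in $[n^{-2},2]$.

Let $A_\alpha(\theta,z)$ be the ratio of the posterior densities at $T_z\theta$ and $\theta$, multiplied by the Jacobian. This is the acceptance ratio for a random scale. For the tuned scale it is multiplied by $\{s(\theta)/s(T_z\theta)\}^{\dim z}\,\mathbb 1\{|z|\le s(T_z\theta)\}$, where the two scales differ by a factor of at most $e^2$.

A *sweep* runs each available update at the times of its own unit rate Poisson process, for one unit of time. Its kernel is $e^{\mathcal L}$, with $\mathcal L=\sum_\alpha(P_\alpha-I)$. On average it needs at most $3k^2$ likelihood evaluations.

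### 2.4. Three samplers in discrete and continuous time

- *Sampler I* uses births, deaths, shifts and reweightings.
- *Sampler II* adds splits and combines.
- *Sampler III* also adds dilations.

In the RJMCMC version, an iteration is a birth, death, split, combine or sweep, each with probability $1/5$. Nothing happens if the sampler lacks the selected move. Upward and downward jumps are accepted with probabilities $\min(1,A)$ and $\min(1,1/A)$.

In the CTMCMC version, upward jumps occur at rate $q_+$, downward jumps at rate $q_-/A$, and sweeps at rate 1. This is the construction of Cappé *et al.* (2003, Section 2).

Define
$$\begin{aligned}
\mathcal E_{\rm jump}(F)&=\sum_{q_+}\iint\pi(d\theta)q_+(\theta,d\theta')\min(1,A)\{F(\theta')-F(\theta)\}^2,\\
\mathcal E_{\rm sw}(F)&=\langle F,(I-e^{\mathcal L})F\rangle_\pi,\qquad \mathcal E_{\rm fix}(F)=\langle F,-\mathcal LF\rangle_\pi .
\end{aligned}\tag{4}$$
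The Dirichlet form $\mathcal E$ of RJMCMC is $(\mathcal E_{\rm jump}+\mathcal E_{\rm sw})/5$. That of CTMCMC is obtained by deleting the factors $1/5$ and $\min(1,A)$. The *relaxation time*, or inverse spectral gap, is
$$\tau=\sup_F\operatorname{Var}_\pi(F)/\mathcal E(F).$$
It is never larger for CTMCMC than for RJMCMC.

## 3. Comparison of the samplers in large samples

### 3.1. The roles of the moves

We begin informally. The loglikelihood is concave in the mixing measure, although not in $\theta$. Far from the truth, a birth therefore improves the fit with probability bounded away from zero. Close to the truth, some shift, reweighting or dilation improves it, until the fit is as good as sampling noise allows.

The remaining obstacle is a state that fits well but represents one true component by two. Neither copy can die, since it carries too much weight. Its weight must diffuse to zero in steps of order $n^{-1/2}$, which takes about $n$ sweeps. A combine move removes it at once.

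The difficulty is to make this reasoning uniform over all states and all $k$. We do so by sending each state outside a small neighbourhood of the truth to a region of larger posterior mass, in such a way that no region receives too much.

### 3.2. Relaxation times

Write $\|\psi\|_{C^m}$ for the largest supremum norm on $\Phi$ of the derivatives of $\psi$ of orders $0,\dots,m$. We assume the following.

(A0) The observations are independent with density $p_{G_0}$. Here $G_0=\sum_{j=1}^{k_0}w_j^0\delta_{\phi^0_j}$ is fixed, with positive weights and distinct atoms in the interior of $\Phi$.

(A1) Each $f(y|\cdot)$ is positive and three times continuously differentiable near $\Phi$. The envelope $M(y)=\|f(y|\cdot)\|_{C^3}/\min_\phi f(y|\phi)$ is square integrable under $p_{G_0}$.

(A2) Each monomial in $\phi$ of degree at most $2k_0$ is a limit, in the $C^2$ norm, of functions $\phi\mapsto\int\omega(y)f(y|\phi)\,dy$ with $\omega$ bounded.

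Assumption (A2) is our form of strong identifiability, in the spirit of Chen (1995). It holds for every location family: trigonometric $\omega$ give $e^{{\rm i}x\cdot\phi}$ for small $x$, and difference quotients in $x$ give the monomials. For Poisson and binomial families one takes combinations of indicators.

Thus (A1) and (A2) hold for multivariate normal and Student location families with known scale, and for Poisson families with $\Phi\subset(0,\infty)$. They also hold for binomial families with $\Phi\subset(0,1)$ and at least $2k_0$ trials. The true components may overlap heavily.

THEOREM 1. *Assume (A0)–(A2) and the prior of Section 2.1, and let $\delta>0$. There is a constant $C$ such that, for all large $n$, the following hold with probability at least $1-\delta$ over the data, for both RJMCMC and CTMCMC.*

*(a) Sampler I has $\tau\le Cn\log^2n$. If $k_0\ge2$, it also has $\tau\ge n/(C\log^5n)$.*

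*(b) Sampler II has $\tau\le Cn^{1/2}\log^8n$.*

*(c) Sampler III has $\tau\le C$.*

The constant may depend on $f$, $\Phi$, $G_0$, the prior, $p$ and $\delta$. The exponents depend on none of them. For a reversible sampler, the asymptotic variance of an ergodic average of $F$ is at most $2\tau\operatorname{Var}_\pi(F)$. In equilibrium, Sampler III therefore needs a bounded number of iterations per effective draw, for all square integrable $F$ at once.

### 3.3. Convergence from a cold start

A bounded relaxation time gives only a burn-in of order $n$, because the density of the prior with respect to $\pi$ can be exponentially large. The random scales give much more.

THEOREM 2. *Under the assumptions of Theorem 1, start the RJMCMC version of Sampler III from the prior. For each $\delta>0$ there is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-\delta$ over the data. After $C\log^8n$ or more iterations, the law of the chain is within $\delta$ of $\pi$ in total variation.*

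Since $k$ grows by at most one per iteration, the expected number of evaluations of $f$ during this burn-in is $n$ times a fixed power of $\log n$.

## 4. Discussion

Theorem 1 supports the view of Cappé *et al.* (2003) that the moves matter more than the choice between discrete and continuous time. For Sampler I with $k_0\ge2$, continuous time gains at most a power of $\log n$. On the other hand, their ranking of birth-and-death ahead of split-and-combine is reversed for large $n$ in our setting. This does not contradict their experiment, which used a small sample, unknown variances and a split that does not preserve the mean.

The results have definite limits. They concern a fixed, correctly specified mixture, and we do not control how the constants grow with $d$, $k_0$ or the overlap of the components. We use the absence of an upper bound on $k$. We do not know whether the bound in Theorem 1(b) is sharp, and have not optimised the logarithms.

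Finally, consider normal components with unknown mean and variance. Every function $\int\omega(y)f(y|\phi)\,dy$ then solves the heat equation, so (A2) fails. That case, like hidden Markov models, is not settled here.

## A. The geometry of the likelihood

Throughout the appendices $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or the state.

For a signed measure $\nu$ let $\|\nu\|=\sup\{\int\psi\,d\nu:\|\psi\|_{C^2}\le1\}$, and put
$$\varepsilon=\varepsilon(G)=\|G-G_0\|\le2 .$$
Let $\operatorname{dist}(\phi)=\min_j|\phi-\phi_j^0|$, and let $V_1,\dots,V_{k_0}$ be the Voronoi cells of the true atoms. By Taylor's formula at the barycentre, combining $i$ and $j$ changes $G_\theta$ by at most $v_{ij}/2$ in norm.

The first lemma is a moment comparison by interpolation, as in Wu and Yang (2020).

LEMMA 1. *For every probability measure $G$ on $\Phi$,*
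$$\varepsilon\le C\max_{|\beta|\le2k_0}\Big|\int\phi^\beta\,d(G-G_0)\Big|,\tag{5}$$
$$\int\operatorname{dist}^2dG+\sum_j|G(V_j)-w_j^0|+\sum_j\Big|\int_{V_j}(\phi-\phi_j^0)\,dG\Big|\le C\varepsilon.\tag{6}$$

*Proof.* The polynomial $\chi=\prod_j|\phi-\phi_j^0|^2$ is comparable to $\operatorname{dist}^2$, and $\int\chi\,dG_0=0$. Suppose that on each $V_j$ a function $\psi$ is within $C\operatorname{dist}^2$ of an affine function with bounded coefficients.

By summing terms of the form (affine function)$\times\prod_{l\ne j}|\phi-\phi^0_l|^2$, we can match any values and gradients at the true atoms. So there is a polynomial $P$ of degree below $2k_0$, with bounded coefficients, such that $|\psi-P|\le C\chi$. Therefore
$$\Big|\int\psi\,d(G-G_0)\Big|\le\Big|\int P\,d(G-G_0)\Big|+C\int\chi\,d(G-G_0).$$
The right side is at most $C$ times the maximum in (5), which is itself at most $C\varepsilon$. Taking $\|\psi\|_{C^2}\le1$ gives (5), and taking the integrands in (6) gives (6). □

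Write $\mathbb P_n$ for the average over the observations. The gradient function of Lindsay (1983) is
$$D_G(\phi)=\mathbb P_n\{f(\cdot|\phi)/p_G\}-1 .$$
It satisfies $\int D_G\,dG=0$.

LEMMA 2. *With probability at least $1-\delta$, for all probability measures $G,G'$ on $\Phi$,*
$$0\le n\int D_G\,d(G'-G)-\{\ell(G')-\ell(G)\}\le Cn\|G'-G\|^2,\tag{7}$$
$$\|D_{G_0}\|_{C^2}\le C\sigma,\qquad\|D_G-D_{G_0}\|_{C^3}\le C\varepsilon,\tag{8}$$
$$cn\varepsilon^2-C\le\ell(G_0)-\ell(G)\le Cn\varepsilon^2+C.\tag{9}$$

*Proof.* By the law of large numbers we may assume $\mathbb P_nM^2\le C$. For (7), apply $0\le x-1-\log x\le(x-1)^2/x$ to $x=p_{G'}/p_G$, and note that
$$(p_{G'}-p_G)^2/(p_Gp_{G'})\le M^2\|G'-G\|^2 .$$
The second bound in (8) follows in the same way from
$$D_G-D_{G_0}=\mathbb P_n\{f(\cdot|\phi)(p_{G_0}-p_G)/(p_Gp_{G_0})\}.$$

A class of square integrable functions that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7). Apply this to the derivatives of order at most two of $\omega f(\cdot|\phi)/p_{G_0}$, for a bounded $\omega$. It shows that $\mathbb P_n\{\omega f(\cdot|\phi)/p_{G_0}\}$ is within $O_P(\sigma)$ of $\int\omega f(\cdot|\phi)\,dy$ in the $C^2$ norm. The choice $\omega=1$ gives the first bound in (8).

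Now let $x=p_G/p_{G_0}$ and $\eta>0$. For each monomial in (5), use (A2) to choose $\omega$ that approximates it within $\eta$. With probability tending to one, for all $G$,
$$\Big|\int\phi^\beta\,d(G-G_0)\Big|\le|\mathbb P_n\{\omega(x-1)\}|+2\eta\varepsilon .$$
For small $\eta$, (5) then yields $\varepsilon\le C\,\mathbb P_n|x-1|$. Since $x\le M$, the Cauchy–Schwarz inequality gives
$$c\varepsilon^2\le\mathbb P_n(\sqrt x-1)^2\le\mathbb P_n(x-1-\log x).$$
Also $|\mathbb P_n(x-1)|=|\int D_{G_0}\,d(G-G_0)|\le C\sigma\varepsilon$. This proves the lower bound in (9). The upper bound follows from (7) and (8). □

From now on the data lie in the event of Lemma 2. By (7) and (8),
$$|\ell(G')-\ell(G)|\le Cn(\varepsilon+\sigma+x)x,\qquad x=\|G'-G\|.\tag{10}$$
By (7) with $G'=G_0$, and (9),
$$\int D_G\,dG_0\ge c\varepsilon^2\qquad\text{whenever }n\varepsilon^2\ge C.\tag{11}$$

The next lemma shows that births work far from the truth. Births play a similar part in the optimisation method of De Castro *et al.* (2026).

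LEMMA 3. *For each $\varepsilon_1>0$ there is $c>0$ such that, from any state with $\varepsilon\ge\varepsilon_1$, a proposed birth raises $\ell$ by at least $cn/k$ with probability at least $c$.*

*Proof.* By (11) and (8), $D_G\ge c$ on a ball of fixed radius around one of the true atoms. By (7), a birth of weight $w$ in this ball raises $\ell$ by at least $n(cw-Cw^2)$. For a small constant $\eta$, the probability that $\eta/(2k)\le w\le\eta/k$ is at least $\eta(1-\eta)/2$. □

We turn to the fixed-$k$ updates. Write $D=D_{G_\theta}$ and define a slope $\gamma_\alpha$ and a coefficient $\mu_\alpha$ as follows.

| Update | $\gamma_\alpha/v_\alpha$ | $\mu_\alpha$ |
|---|---|---|
| shift of $i$ | $\nabla D(\phi_i)$ | $1$ |
| reweighting of $i$ | $D(\phi_i)$ | $1$ |
| dilation of $i,j$ | $\{\nabla D(\phi_i)-\nabla D(\phi_j)\}\cdot(\phi_i-\phi_j)/\lvert\phi_i-\phi_j\rvert^2$ | $w_i+w_j$ |

Note that $\sum_\alpha\mu_\alpha\le3k$. For $|z|\le2$ with $T_z\theta\in\Theta$,
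$$\|G_{T_z\theta}-G_\theta\|\le Cv_\alpha|z|,\qquad\Big|\int D\,d(G_{T_z\theta}-G_\theta)-z\cdot\gamma_\alpha\Big|\le C\|D\|_{C^2}v_\alpha|z|^2.\tag{12}$$
For a shift this is Taylor's formula. A reweighting changes $G_\theta$ by $\{w_iz+O(w_iz^2)\}(\delta_{\phi_i}-G_\theta)$. For a dilation, regard $\int\psi\,dG_{T_z\theta}$ as a function of $x=e^z$. Its first derivative vanishes at $x=0$, and its second derivative is bounded by $\|\psi\|_{C^2}v_{ij}$.

Let $2d_0$ be the distance from the true atoms to the boundary of $\Phi$. Given $\kappa>0$, call an update *steep* in the following cases:

- a shift, if $|\gamma_\alpha|\ge\kappa\varepsilon v_\alpha$ and $\operatorname{dist}(\phi_i)\le d_0$;
- a reweighting, if $|\gamma_\alpha|\ge\kappa\varepsilon v_\alpha$;
- a dilation, if $\gamma_\alpha\le-\kappa\varepsilon v_\alpha$ and $|\phi_i-\phi_j|^2\ge\kappa\varepsilon$.

The following lemma is the key estimate. It is related to the sharpness inequality of Chizat (2022) for particle gradient descent. Including dilations is what provides slopes of the full order $\varepsilon v_\alpha$.

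LEMMA 4. *There are $\kappa,c_1\in(0,1/2)$ and $b_0\ge\kappa^{-2}$ such that the following hold whenever $\varepsilon\le\kappa^2$ and $n\varepsilon^2\ge b_0k$.*

*(i) $\sum_{\alpha\ \rm steep}\mu_\alpha v_\alpha\ge\kappa\varepsilon$.*

*(ii) Let $\alpha$ be steep, $0<t\le c_1\min(1,\varepsilon/v_\alpha)$ and $\big|z-t\gamma_\alpha/|\gamma_\alpha|\big|\le t/4$. Then $T_z\theta\in\Theta$ and*
$$\ell(T_z\theta)-\ell(\theta)\ge cn\varepsilon v_\alpha t,\qquad A_\alpha(\theta,z)\ge c\exp(cn\varepsilon v_\alpha t).$$

*Proof.* Suppose that (i) fails. Let $B_j\subset V_j$ be the ball of a small radius $\eta$ around $\phi_j^0$. We shall choose $\eta$ first and then $\kappa$; the constants in this part depend on neither.

Let $H_j[\cdot]$ be the quadratic form of the Hessian of $D$ at $\phi_j^0$. Since $\sigma\le\kappa\varepsilon$, (8) shows that $\|D\|_{C^2}\le C\varepsilon$. It also shows that the Hessian varies by at most $C(\eta+\kappa)\varepsilon$ on $B_j$. Put
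$$W_j=\sum_{\phi_i\in B_j}w_i,\qquad m_j=\sum_{\phi_i\in B_j}w_i(\phi_i-\phi_j^0),\qquad S_j=\sum_{\phi_i\in B_j}w_iH_j[\phi_i-\phi_j^0].$$
By (6), the weight outside the balls, $|W_j-w_j^0|$ and $|m_j|$ are all at most $C\varepsilon/\eta^2$. Taylor's formula and $\int D\,dG_\theta=0$ give
$$\int D\,dG_0=\sum_j\Big\{(w_j^0-W_j)D(\phi_j^0)-m_j\cdot\nabla D(\phi_j^0)-\tfrac12S_j\Big\}-\sum_{\phi_i\notin\cup B_j}w_iD(\phi_i)+O\{(\eta+\kappa)\varepsilon^2\}.$$
We bound the terms in turn.

*Components outside the balls.* Those with a steep reweighting have total weight below $\kappa\varepsilon$, and the others have $|D(\phi_i)|\le\kappa\varepsilon$. Together they contribute at most $C\kappa\varepsilon^2/\eta^2$.

*Constant and linear terms.* By (6), the components within $C\sqrt\varepsilon$ of $\phi_j^0$ have total weight at least $w_j^0/2>\kappa\varepsilon$. One of them therefore has neither a steep shift nor a steep reweighting. It follows that
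$$|D(\phi_j^0)|+|\nabla D(\phi_j^0)|\le2\kappa\varepsilon+C\varepsilon^{3/2}\le C\kappa\varepsilon .$$
These terms also contribute at most $C\kappa\varepsilon^2/\eta^2$.

*Quadratic terms.* Consider the dilations of pairs $i<l$ in $B_j$. They satisfy
$$\sum\mu_\alpha v_\alpha=\sum w_iw_l|\phi_i-\phi_l|^2\le C\varepsilon .$$
Those that are steep, or have $|\phi_i-\phi_l|^2<\kappa\varepsilon$, contribute at most $2\kappa\varepsilon$ to this sum. The rest have $\gamma_\alpha\ge-\kappa\varepsilon v_\alpha$. Since always $|\gamma_\alpha|\le C\varepsilon v_\alpha$, we get $\sum\mu_\alpha\gamma_\alpha\ge-C\kappa\varepsilon^2$. Consequently
$$\begin{aligned}
W_jS_j&=\sum_{i<l}w_iw_lH_j[\phi_i-\phi_l]+H_j[m_j]\\
&\ge\sum\mu_\alpha\gamma_\alpha-C(\eta+\kappa)\varepsilon^2-C\varepsilon^3/\eta^4\ \ge\ -C(\eta+\kappa/\eta^4)\varepsilon^2 .
\end{aligned}$$

As $W_j\ge w_j^0/2$, these bounds give $\int D\,dG_0\le C(\eta+\kappa/\eta^4)\varepsilon^2$. This contradicts (11) for small $\eta$ and then small $\kappa$, which proves (i).

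For (ii), a steep dilation is applied with $z<0$, so it stays in $\Phi$ by convexity. A steep shift stays in $\Phi$ if $c_1$ is small. By (7) and (12), the gain in $\ell$ is at least
$$n\{\tfrac34\kappa\varepsilon v_\alpha t-C\varepsilon v_\alpha t^2-Cv_\alpha^2t^2\}\ge\tfrac12\kappa n\varepsilon v_\alpha t$$
for small $c_1$. The prior ratio times the Jacobian is at least $c\exp(-Ckv_\alpha t)$. Since $k\le n\varepsilon/b_0$, a large $b_0$ completes the proof. □

## B. Proof of Theorem 1(c)

For all the upper bounds it suffices to treat RJMCMC. We combine a local Poincaré inequality with a flow towards the set where it holds, as in the Lyapunov method of Bakry *et al.* (2008). Yang *et al.* (2016) use moves to more probable neighbours in a similar spirit for variable selection.

### B.1. Reduction to a flow

Let the *core* $\mathcal K$ consist of the states with $k=k_0$ for which, after relabelling, every $\phi_j$ and $\log(w_j/w_{k_0})$ is within $C_0\sigma$ of its true value. Given a constant $b$, (6) allows us to choose $C_0$ so that $\mathcal K$ contains every state with $k\le k_0$ and $n\varepsilon^2\le bk$.

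In these coordinates, centred and divided by $\sigma$, the core is a fixed product of balls and intervals. By (9), the posterior density on it is constant up to bounded factors. Each coordinate block has a tuned update that moves only that block, with transition density at least $c$ between points at distance at most 1.

For the uniform law on a fixed ball,
$$\operatorname{Var}(F)\le C\iint_{|x-x'|\le1}\{F(x)-F(x')\}^2\,dx\,dx'.$$
To see this, cut the segment between two independent points into a fixed number of equal pieces. Tensorisation of the variance now gives $\int_{\mathcal K}F^2d\pi\le C\mathcal E_{\rm fix}(F)$ whenever $\int_{\mathcal K}F\,d\pi=0$.

We shall construct a Markov kernel $Q$ from $\mathcal K^c$ to $\Theta$ whose *inflow* satisfies
$$\int_{\mathcal K^c}\pi(d\theta)Q(\theta,\cdot)\le\pi/4.\tag{13}$$
Put $\mathcal B(F)=\int_{\mathcal K^c}\int\pi(d\theta)Q(\theta,d\theta')\{F(\theta')-F(\theta)\}^2$. Minkowski's inequality and (13) give $\|F\mathbb 1_{\mathcal K^c}\|_2\le\mathcal B(F)^{1/2}+\|F\|_2/2$. Centring $F$ on the core, we obtain
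$$\operatorname{Var}_\pi(F)\le C\mathcal E_{\rm fix}(F)+8\mathcal B(F).\tag{14}$$

We claim that $\tau\le C\Gamma$ whenever $\Gamma\ge1$ and, for all $F$,
$$\mathcal B(F)\le\Gamma\{\mathcal E_{\rm jump}(F)+\mathcal E_{\rm fix}(F)\}.\tag{15}$$
Indeed, write $F=F_1+F_2$, using the spectral projections of $-\mathcal L$ on $[0,1]$ and $(1,\infty)$. Then
$$\mathcal E_{\rm fix}(F_1)+\|F_2\|_2^2\le C\mathcal E_{\rm sw}(F),\qquad\mathcal E_{\rm jump}(F_1)\le2\mathcal E_{\rm jump}(F)+C\|F_2\|_2^2 .$$
Apply (14) and (15) to $F_1$, and use $\operatorname{Var}_\pi(F)\le2\operatorname{Var}_\pi(F_1)+2\|F_2\|_2^2$.

### B.2. Construction of the flow

We choose constants $a$ small, $b\ge b_0$ large and $K$ large, in this order. The four cases below partition $\mathcal K^c$, and each will contribute at most $\pi/16$ to the inflow.

*Case 1: $k\ge K$, and either $n\varepsilon^2\le bk$ or $k\ge an/\log n$.* We designate certain pairs as *admissible*. They will form a fraction at least $c$ of all pairs, with $c$ independent of $K$. Each will have $w_i,w_j\le4/k$ and satisfy
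$$L(G')\ge\min(k,n)^{-1/2}L(\theta)\qquad\text{whenever }\|G'-G_\theta\|\le v_{ij}.\tag{16}$$

Suppose first that $n\varepsilon^2\le bk$. By (6), at least half of the components have both $w_i\le4/k$ and $w_i\operatorname{dist}^2(\phi_i)\le C\varepsilon/k$. Take the pairs of these that share a Voronoi cell. By (3), they have $v_{ij}\le C\varepsilon/k$. By (10), the loss of loglikelihood is at most $Cb$, which gives (16) for large $K$.

Otherwise $k\ge an/\log n$. Partition $\Phi$ into finitely many cells of diameter at most $\eta$. Take the pairs that share a cell and have both weights at most $4/k$. The loss is now at most $Cn\eta^2/k\le(C\eta^2/a)\log n$, which gives (16) for a small constant $\eta$.

Let $Q$ combine a uniformly chosen admissible pair, so that $Q\le Cq_C$. By (2) and (16), the reverse split has $A\le Ck^{-1/2}$. By (1),
$$\pi(d\theta)q_C(\theta,d\theta')=A\,\pi(d\theta')q_S(\theta',d\theta).\tag{17}$$
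The inflow is thus at most $CK^{-1/2}\pi$, which is small enough for large $K$.

*Case 2: $k<K$ and $n\varepsilon^2\le bk$.* Outside the core, $k>k_0$. Some pair therefore shares a Voronoi cell. Call it admissible and let $Q$ combine it. By (3) and (6), $v_{ij}\le C\varepsilon\le C\sigma$. Hence, by (10), $\ell$ changes by at most $C$ within distance $v_{ij}$ of $G_\theta$.

The reverse split of a component of weight $w$ has $A\le Cw$, and it must satisfy $wu(1-u)|\xi|^2\le C\sigma$. By (17), the density of the inflow with respect to $\pi$ is at most
$$C\sup_{0<w\le1}w\,P\{wu(1-u)|\xi|^2\le C\sigma\}.$$
This tends to zero, as is seen by treating $w\le\sqrt\sigma$ and $w>\sqrt\sigma$ separately.

*Case 3: $n\varepsilon^2>bk$, $k<an/\log n$ and $\varepsilon>\kappa^2$.* Let $Q$ be the birth proposal conditioned on the gain in Lemma 3, so that $Q\le Cq_B$. These births have $A\ge\lambda n^{c/a}/(n+1)$, which tends to infinity if $a=c/2$. By (1), the inflow density is at most $\sup(1/A)$, and this tends to zero.

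*Case 4: $n\varepsilon^2>bk$, $k<an/\log n$ and $\varepsilon\le\kappa^2$.* Choose a steep update with probability $p_\alpha$ proportional to $\mu_\alpha v_\alpha$. By Lemma 4(i),
$$p_\alpha\le\mu_\alpha v_\alpha/(\kappa\varepsilon).$$
Apply it with $z$ uniform on the ball in Lemma 4(ii), where
$$t=c_2\min\{1,\ \sigma/v_\alpha,\ \Lambda/(n\varepsilon v_\alpha)\}.$$
Here $c_2$ is a small constant. We take $\Lambda=\infty$ in this appendix and $\Lambda=\log^2n$ in the next.

To compute the inflow, fix $\alpha$ and $z$ and change variables to $\theta'=T_z\theta$. This produces the factor $1/A_\alpha(\theta,z)$. Lemma 4(ii), the bound $e^{-x}\le1/x$ and $n\varepsilon^2>bk$ give
$$\frac{p_\alpha}{A_\alpha}\le Cp_\alpha e^{-c\min(n\varepsilon v_\alpha,\ \sqrt n\,\varepsilon,\ \Lambda)}\le C\Big\{\frac{\mu_\alpha}{bk}+e^{-c\sqrt{bk}}+e^{-c\Lambda}\Big\}.$$

The coefficient $\mu_\alpha$ is the same at $\theta$ and $\theta'$. The values of $v_\alpha$ at these states are comparable, and by (12) so are those of $\varepsilon$, and hence of $t$. For fixed $\theta'$, the density of $z$ therefore integrates to at most $C$. Summing over $\alpha$, the inflow density is at most
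$$C/b+Ck^2e^{-c\sqrt{bk}}+Cn^2e^{-c\Lambda}.$$
For large $b$ and $n$ this is below $1/16$, uniformly in $k$. This proves (13).

*Proof of Theorem 1(c).* In Cases 1–3, $Q$ is at most a constant times a proposal kernel, and its moves are accepted with probability at least $c$. In Case 4 with $\Lambda=\infty$, the step $t$ is $c_2$ times the tuned scale. Lemma 4(ii) then gives $Q\le C\sum_\alpha P_\alpha$. Thus (15) holds with $\Gamma=C$. □

## C. The upper bounds in Theorem 1(a) and (b)

We keep the flow $Q$, now with $\Lambda=\log^2n$, and replace unavailable moves by paths. This is the comparison method of Diaconis and Saloff-Coste (1993).

Since $t\ge c/n$, the shifts and reweightings of Case 4 can be made with a random scale. They contribute at most $C\log n\,\mathcal E_{\rm fix}(F)$ to $\mathcal B(F)$. It remains to treat dilations and, for Sampler I, combines.

Let $e_i(\theta)$ be the sum of $\int P_\alpha(\theta,d\theta')\{F(\theta')-F(\theta)\}^2$ over the shift and the reweighting of $i$. For Samplers I and II, $\int\sum_ie_i\,d\pi=2\mathcal E_{\rm fix}(F)$.

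LEMMA 5. *Fix $k$, indices $i\ne j$ and $h>0$. Let $\Psi$ be a smooth one-to-one map, restricted to a measurable set $E\subset\Theta^{(k)}$ and taking values in $\Theta^{(k)}$. Suppose that on $E$:*

*(i) $h(n\varepsilon+\sqrt n+k)\le C$, and $h/w_l\ge c/n$ for $l=i,j$;*

*(ii) $\Psi\theta$ is obtained by shifting and reweighting $i$ and $j$, with increments for component $l$ of norm at most $\min(1,Ch/w_l)$;*

*(iii) the absolute Jacobian of $\Psi$ is at least $c$.*

*Then, for $\chi=1$ and for $\chi=w_iw_j$,*
$$\int_E\chi\,(F\circ\Psi-F)^2d\pi\le C\log n\int_{\Theta^{(k)}}\chi\,(e_i+e_j)\,d\pi .$$

*Proof.* Let $s_l$ be the least power of two not below $2\min(1,Ch/w_l)$. By (i) it is one of the random scales. Let $\zeta$ be the vector of the four increments in (ii).

Draw $\zeta'$ uniformly among the vectors whose increments for component $l$ have norm at most $s_l/2$ and which keep both components in $\Phi$. Since $\Phi$ is a convex body, the last requirement retains a fixed fraction of the volume. The four maps commute. So the state reached from $\theta$ with $\zeta'$ is also reached from $\Psi\theta$ with $\zeta'-\zeta$. This joins $\theta$ to $\Psi\theta$ by eight updates with increments at most $s_l$.

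By (12), each update changes $G$ by at most $Ch$. By (10) and (i), the posterior density changes by a bounded factor along the path, and so do $w_i$ and $w_j$. The Jacobians are bounded above and below because $kh\le C$. In particular, each update is accepted with probability at least $c$.

Give $\theta$ the measure $\pi$ restricted to $E$. By (iii), both $(\theta,\zeta')$ and $(\Psi\theta,\zeta'-\zeta)$ have density at most $C(s_is_j)^{-d-1}$ with respect to $\pi\times$Lebesgue measure.

Consider one of the eight updates, $\alpha$, and change variables to the state at which it starts. This costs a bounded factor. Moreover, $s_l$ is comparable to $\min(1,h/w_l)$ evaluated at that state, so it has boundedly many possible values. Integrating out the other three increments leaves a measure at most $C\log n\,\pi(d\theta)P_\alpha(\theta,d\theta')$, where the logarithm pays for drawing the right scale. The Cauchy–Schwarz inequality over the eight updates completes the proof. □

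*Proof of Theorem 1(b).* Consider the dilation of $i,j$ in Case 4. The density of $z$ is at most $C/|z|$ and is supported in $c/n\le-z\le1$. This bound integrates to $O(\log n)$.

Fix $z$ and consider the states from which it can be drawn. Let $\bar\varepsilon$ and $N$ be the least powers of two not below $\varepsilon$ and $\Lambda/|\phi_i-\phi_j|$, respectively. Since $|\phi_i-\phi_j|^2\ge\kappa\varepsilon\ge\sigma$, the pair $(\bar\varepsilon,N)$ divides these states into $O(\log^2n)$ classes.

Within a class, use the path $T_{mz/N}\theta$, $0\le m\le N$. By Lemma 4(ii), the likelihood on this path is at least $L(\theta)$. Each map $T_{mz/N}$ therefore sends $\pi$, restricted to the class, to a measure at most $C\pi$. One step moves component $l$ by at most
$$\frac{|\phi_l-\bar\phi|\,|z|}{N}=\frac{v_{ij}|z|}{w_l|\phi_i-\phi_j|N}\le\frac{C}{n\bar\varepsilon\,w_l}.$$

Along the path $\varepsilon\le C\bar\varepsilon$, and $\sqrt n+k\le2n\bar\varepsilon$. Lemma 5 thus applies with $\Psi=T_{z/N}$ and $h=1/(n\bar\varepsilon)$. The Cauchy–Schwarz inequality and the sum over steps give a factor $N^2$, and
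$$p_\alpha N^2\le Cw_iw_j\Lambda^2/\varepsilon\le Cw_iw_j\Lambda^2\sqrt n .$$

Now sum over the classes and integrate over $z$. Since $\sum_{i<j}w_iw_j(e_i+e_j)\le\sum_ie_i$, dilations contribute at most $C\sqrt n\log^8n\,\mathcal E_{\rm fix}(F)$. So (15) holds with $\Gamma=C\sqrt n\log^8n$. □

*Proof of the upper bound in Theorem 1(a).* We must also replace the combines of Cases 1 and 2. There, a given pair is chosen with probability at most $C/k^2$, and we may name its members so that $w_i\le w_j\le C/k$. Put
$$W=w_i+w_j,\qquad h=1/\{(kn\log n)^{1/2}+k\}.$$

For $0<x\le w_i$, let $\theta(x)$ be obtained by replacing the pair with
$$(x,\phi_i)\quad\text{and}\quad\Big(W-x,\ \bar\phi+\frac{x}{W-x}(\bar\phi-\phi_i)\Big).$$
The second location lies between $\bar\phi$ and $\phi_j$. We have $\theta(w_i)=\theta$, and combining the pair in any $\theta(x)$ gives $\theta^{ij}$.

The size (3) of this pair is $xW|\phi_i-\bar\phi|^2/(W-x)\le v_{ij}$. Hence $\|G_{\theta(x)}-G_\theta\|\le v_{ij}$, and in both cases
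$$L(\theta(x))\ge c\min(k,n)^{-1/2}L(\theta).$$
In the coordinates $(\theta^{ij},x,\phi_i)$, Lebesgue measure has density $\{W/(W-x)\}^d\in[1,2^d]$. So for each $m$, the map $\theta\mapsto\theta(w_i-mh)$ sends $\pi$, restricted to the states concerned, to a measure at most $C\min(k,n)^{1/2}\pi$.

The path from $\theta$ to $\theta^{ij}$ has three parts.

1. Decrease $x$ in steps of $h$ until it first takes a value $x_*\le2h$. Each step has increments at most $\min(1,Ch/w_l)$, in terms of the current weights.
2. Move from $\theta(x_*)$ to $\theta^{ij}\cup(x_*,\phi_i)$. The reweighting increments are $-\log(1-x_*)$ and $\log\{W/(W-x_*)\}$, and the shift is at most $x_*/(W-x_*)$. The Jacobian is $(1-x_*)^{k-2}\{(W-x_*)/W\}^d\ge c$.
3. Kill component $i$. By (10), this death is accepted with probability at least $c$.

Condition (i) of Lemma 5 holds along the path. Indeed, either $n\varepsilon^2\le bk$ and $v_{ij}\le C\varepsilon$, or $k\ge an/\log n$. The lemma therefore applies to parts 1 and 2.

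The path has at most $N=C\{(n\log n/k)^{1/2}+1\}$ steps, and
$$N^2\min(k,n)^{1/2}\le Cn\log n .$$
Apply the Cauchy–Schwarz inequality along the path. For parts 2 and 3, sum over the at most $N$ possible lengths of part 1. Summing the selection probabilities over the partner of a component gives $C/k$, which matches the probability of proposing its death. The combines thus contribute at most
$$Cn\log n\,\{\log n\,\mathcal E_{\rm fix}(F)+\mathcal E_{\rm jump}(F)\}.$$
Together with the bound for dilations, this proves (15) with $\Gamma=Cn\log^2n$. □

## D. The lower bound in Theorem 1(a)

Let $k_0\ge2$. It suffices to treat CTMCMC. We use the principle that a spectral gap forces slowly varying functions to have exponential tails (Aida and Stroock, 1994). The slow function is $U(\theta)=\sum_iw_i^2$.

Put $\varepsilon_n=\sigma\log n$ and $\mathcal G=\{\varepsilon\le\varepsilon_n,\ k\le\log n\}$. The core has prior mass at least $n^{-C}$, so (9) gives $n^{-C}\le\int L\,dr/L(G_0)\le C$. By (9) and the Poisson tail,
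$$\int_{\mathcal G^c}k\,d\pi=o(n^{-m})\quad\text{for every }m.\tag{18}$$

LEMMA 6. *Suppose that two states in $\mathcal G$ have the forms $\vartheta\cup(x,\phi)$ and $\vartheta\cup(x',\phi')$, where a zero weight is allowed. Then their values of $U$ differ by at most $C\varepsilon_n$.*

*Proof.* Let $H=G_\vartheta$. By (6), each of the two states gives every cell $V_j$ a mass $w_j^0+O(\varepsilon_n)$.

Suppose that $\phi$ and $\phi'$ share a cell, and let $V$ be another cell. Then $H(V)\ge c$, and the two masses of $V$ differ by $|x-x'|H(V)$.

Otherwise let $V$ be the cell of $\phi$. Then $H(V)\ge c$ and $H(V^c)\ge c$, and the two masses of $V$ differ by $xH(V^c)+x'H(V)$.

In both cases $|x-x'|\le C\varepsilon_n$. It remains to note that $U(\vartheta\cup(x,\phi))=(1-x)^2U(\vartheta)+x^2$. □

Continuous time births are always made, even into very unlikely states, so $U$ must be modified there. Put $\tilde U=U$ on $\mathcal G$. Off $\mathcal G$, let $\tilde U$ be the least value of $U$ among the states of $\mathcal G$ reachable by one death, or zero if there are none.

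By Lemma 6, $\tilde U$ changes by at most $C\varepsilon_n$ under every birth from $\mathcal G$. The same holds for every reweighting between states of $\mathcal G$. Shifts within $\mathcal G$ do not change it.

Consider the core, and the set of states within $\sigma$ of the configuration obtained by cutting the first true component into two equal halves. By (9), both sets have posterior mass at least $n^{-C}$. Both lie in $\mathcal G$, and their values of $U$ differ by $(w_1^0)^2/2+o(1)$.

Let $u_0$ be a posterior median of $\tilde U$, and put $R(x)=\pi(\tilde U>u_0+x)$. After changing the sign of $\tilde U$ if necessary, $R(c)\ge n^{-C}$. Divide $[0,c]$ into a sufficiently large multiple of $\log n$ equal intervals. One of them, $[x-\eta,x+\eta]$, has
$$R(x+\eta)\ge R(x-\eta)/2,$$
and $\eta$ is of order $1/\log n$.

Take $F=\min\{1,(\tilde U-u_0-x)_+/\eta\}$. Then
$$\operatorname{Var}_\pi(F)\ge\pi(F=0)\,\pi(F=1)\ge R(x+\eta)/2\ge n^{-C}/2 .$$
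A move that changes $\tilde U$ by at most $C\varepsilon_n<\eta$ can change $F$ only if it starts in $\{\tilde U>u_0+x-\eta\}$. By reversibility, updates entering $\mathcal G^c$ have the same total mass as those leaving it. Since $\mathcal E_{\rm sw}\le\mathcal E_{\rm fix}$, the Dirichlet form of CTMCMC is at most
$$C\log n\,(\varepsilon_n/\eta)^2R(x-\eta)+C\int_{\mathcal G^c}k\,d\pi .$$
By (18), this is at most $Cn^{-1}\log^5n\operatorname{Var}_\pi(F)$. □

## E. Proof of Theorem 2

Let $\Delta(\theta)=\sup_G\ell(G)-\ell(\theta)\ge0$. By (9),
$$cn\varepsilon^2-C\le\Delta\le Cn\varepsilon^2+C .$$
Let $J=J_1+J_2$, where $J_1=\lceil\log^2n\rceil$, $J_2=\lceil C_2\log^2n\rceil$ and $C_2$ is large. We discard the event that the initial $k$ exceeds $\log n$, which has probability $o(1)$. Then $k\le\bar k=\log n+J$ during the first $J$ iterations.

*Step 1: the likelihood loses little.* Consider a proposal whose acceptance ratio is $\rho'$ times the likelihood ratio. Its expected decrease of $\ell$ is at most
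$$\sup_{x\ge0}x\min(1,\rho'e^{-x})\le1+\log_+\rho'.$$
For fixed-$k$ updates, births, deaths and splits we have $\rho'\le e^{Ck}$. A combine of total weight $w\ge1/n$ has $\rho'\le Cn$. A combine with $w<1/n$ changes $\ell$ by at most $C$, by (10). Hence, from any state, the expected sum of all decreases of $\ell$ during one iteration is at most $C\bar k^3$.

*Step 2: births reach a neighbourhood of the truth.* Choose $\eta>0$ so that $\Delta\le2\eta n$ implies $\varepsilon\le\kappa^2$. Let $S$ be the first iteration at which $\Delta\le\eta n$.

Before $S$, $\varepsilon$ is bounded below, and the births of Lemma 3 are accepted. So on $\{S>m\}$, the expected sum of increases of $\ell$ in iteration $m+1$ is at least $cn/(m+\log n)$. The total increase is at most the initial $\Delta$ plus the total decrease, and so has mean at most $Cn$. Therefore
$$P(S>J_1)\le C\Big/\sum_{0\le m<J_1}(m+\log n)^{-1}\longrightarrow0 .$$

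*Step 3: sweeps contract $\Delta$.* We claim that, on $\{\Delta\le2\eta n,\ k\le\bar k\}$,
$$\mathcal L\Delta\le-c\Delta/\log n+C\bar k^3.\tag{19}$$
If $n\varepsilon^2<b_0k$, then $\Delta\le C\bar k$ and Step 1 suffices.

Otherwise apply Lemma 4 with $t=c_1\min(1,\varepsilon/v_\alpha)$. A random scale in $[2t,4t]$ is drawn with probability at least $c/\log n$. Each steep update thus gains at least $cn\varepsilon\min(v_\alpha,\varepsilon)$ at rate at least $c/\log n$. Since $\mu_\alpha\le1$, Lemma 4(i) gives $\sum_{\rm steep}\min(v_\alpha,\varepsilon)\ge\kappa\varepsilon$. Together with Step 1, this proves (19).

After $S$, kill the process as soon as $\Delta>2\eta n$, even within a sweep, and set $\Delta=0$ from then on. By Step 1, killing occurs by iteration $J$ with probability at most $CJ\bar k^3/(\eta n)=o(1)$.

By (19), Gronwall's inequality and Step 1, one iteration takes $\Delta$ to a value with conditional mean at most $(1-c/\log n)\Delta+C\bar k^3$. For large $C_2$, the mean at iteration $J$, on $\{S\le J_1\}$, is therefore $O(\bar k^3\log n)=O(\log^7n)$. By Markov's inequality, the original chain has $\Delta(\theta_J)\le\log^8n$ with probability $1-o(1)$.

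*Step 4: the law remains spread out.* We follow the supremum of the density of the chain with respect to the prior. By the Jacobians of Section 2.3 and the comparability of the tuned scales, one fixed-$k$ update multiplies it by at most $e^{C\bar k}$. By (1) and (2), a death or combine multiplies it by at most $C$.

A birth or split multiplies it by at most $1+\sup\min\{1/\rho,L(\theta')/L(\theta)\}$. This is at most $Cn$. Indeed $1/\rho\le Cn$, except for splits with $w<1/n$, and for those the likelihood ratio is bounded.

With probability $1-o(1)$, no sweep among the first $J$ iterations contains more than $10\bar k^2$ updates. The law of $\theta_J$ restricted to this event has density at most $\exp(CJ\bar k^3)\le\exp(C\log^8n)$ with respect to $r$. Moreover $dr/d\pi\le e^{\Delta}$. By Step 3, the law of $\theta_J$ is thus the sum of a measure of mass $o(1)$ and a measure
$$\nu\le\exp(C\log^8n)\,\pi .$$

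*Step 5: conclusion.* The RJMCMC kernel $P$ gives weight $1/5$ to the positive semidefinite operator $e^{\mathcal L}$, so its spectrum lies in $[-4/5,1]$. By Theorem 1(c), its norm on centred functions is at most $1-c$. Hence
$$\|\nu P^m-\nu(\Theta)\pi\|_{\rm TV}\le\exp(C\log^8n)(1-c)^m .$$
This tends to zero when $m$ is at least a sufficiently large multiple of $\log^8n$. □

## References

Aida, S. and Stroock, D. (1994) Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* **1**, 75–86.

Ascolani, F., Manildo, P. and Zanella, G. (2025) A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008) A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* **13**, 60–66.

Cappé, O., Robert, C.P. and Rydén, T. (2003) Reversible jump, birth-and-death and more general continuous time Markov chain Monte Carlo samplers. *J. R. Statist. Soc.* B **65**, 679–700.

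Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–233.

Chizat, L. (2022) Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* **194**, 487–532.

De Castro, Y., Gadat, S. and Marteau, C. (2026) Fast Spawn&Prune (FS&P): global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784.

Diaconis, P. and Saloff-Coste, L. (1993) Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* **3**, 696–730.

Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**, 711–732.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. and Jordan, M.I. (2016) Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

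Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026) Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319.

Lindsay, B.G. (1983) The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86–94.

Mou, W., Ho, N., Wainwright, M.J., Bartlett, P.L. and Jordan, M.I. (2019) Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

Qin, Q. (2023) Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Richardson, S. and Green, P.J. (1997) On Bayesian analysis of mixtures with an unknown number of components (with discussion). *J. R. Statist. Soc.* B **59**, 731–792.

Stephens, M. (2000) Bayesian analysis of mixture models with an unknown number of components—an alternative to reversible jump methods. *Ann. Statist.* **28**, 40–74.

Tosh, C. and Dasgupta, S. (2019) The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. In *Proc. 32nd Conference on Learning Theory*.

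van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Yang, Y., Wainwright, M.J. and Jordan, M.I. (2016) On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44**, 2497–2532.
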